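# On the Extension of Uniformly Differentiable $n$-Set Functions and a Nonlinear Liapunov Theorem

Claude

*Autonomous unpublished manuscript*

Let $(X,\Gamma,\mu)$ be a finite atomless measure space with separable $L_1$. It is shown that every uniformly differentiable function $\Gamma^n\to\mathbb R^p$ has exactly one $L_1$-differentiable extension to the $n$-tuples of $[0,1]$-valued functions. The extension has the same modulus of differentiability, and its range has the same closure, although it need be neither convex nor $w^*$-continuous. Under a constraint qualification, a uniformly differentiable optimization problem on $\Gamma^n$ is thereby reduced to a smooth problem on a convex set. Uniformly differentiable games are shown to have an asymptotic value. For functions that are merely differentiable on $\Gamma^n$, convexity and quasiconvexity in the sense of Lin are characterized by first-order inequalities.

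## 1. Introduction

Morris [16] introduced derivatives and convexity for functions of a measurable set, and Corley [5] carried them over to functions of $n$ sets. Lin [11, 12] treated vector-valued functions and obtained conditions for Pareto optimal and proper solutions. For further first-order conditions see [7]. As in [12], our measure space $(X,\Gamma,\mu)$ is finite and atomless, and its $L_1$ space is separable. Given $F:\Gamma^n\to\mathbb R^p$, $G:\Gamma^n\to\mathbb R^m$ and $H:\Gamma^n\to\mathbb R^r$, we study the problem

$$\text{minimize } F(A)\quad\text{subject to } A\in\Gamma^n,\ G(A)\leqq0,\ H(A)=0. \tag{P}$$

The family $\Gamma^n$ contains no segments. The theory replaces them by oscillating sequences of sets, and each theorem of nonlinear programming then needs a new proof. For additive functions, Liapunov's theorem explains why this works: such a function extends, with the same range, to the convex set $K$ of $n$-tuples of $[0,1]$-valued functions. We ask whether a nonlinear differentiable set function is likewise the restriction of a differentiable function on $K$.

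The earlier extensions that we know need further structure. Aumann and Shapley [1] extend uniform limits of polynomials in atomless measures by weak continuity; see [17] for later developments. Chou, Hsia and Lee [4] and Lai and Lin [10] use the $w^*$-lower semicontinuous envelope of a convex set function. Machina [14] takes limits along periodic sets, under additional regularity of the derivatives. For the cubic set function of Remark 3.8, none of these three constructions gives a differentiable extension.

Our main result, Theorem 3.7, is that uniform differentiability suffices. Such a function has exactly one differentiable extension to $K$, and the modulus of differentiability is preserved. Uniformity cannot be omitted (Remark 3.9). For Hölder moduli it is equivalent to continuity together with an inequality involving four sets (Theorem 3.10). Uniqueness comes from a nonlinear Liapunov theorem: every value of a differentiable map $K\to\mathbb R^p$ is a limit of values at sets (Theorem 3.1). For uniformly differentiable data, a regular feasible point of the extended problem can be approximated by sets that satisfy the constraints of (P) exactly (Theorem 3.13).

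We also prove the converses of the two lemmas on which the sufficient conditions of [12] rest, namely its Lemmas 3.3 and 3.17. For this, differentiability at each point of $\Gamma^n$ is enough (Theorem 3.16). Finally, we show that the asymptotic value of Kannai [9] exists for every uniformly differentiable game and is given by the diagonal formula of [1] (Theorem 3.19).

The construction uses Owen's multilinear extension of a finite game [18] and Lindeberg's replacement method (see [3]). Theorem 3.1 is similar in spirit to the maximum principles for smooth functions on Banach spaces without smooth bump functions [6].

## 2. Preliminaries

We identify $(A_1,\dots,A_n)\in\Gamma^n$ with the subset $A=\bigcup_i A_i\times\{i\}$ of $Z=X\times\{1,\dots,n\}$. The product of $\mu$ with counting measure is again written $\mu$, and $D=\mu(Z)>0$. Null sets are ignored. The metric $d$ of [12] satisfies $d(A,B)\le\mu(A\Delta B)\le\sqrt n\,d(A,B)$.

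We write $L_1=L_1(Z)$, with norm $\|\cdot\|$, and $\langle g,u\rangle=\int_Z gu\,d\mu$, also for vector-valued $g$. Euclidean spaces carry the maximum norm $|\cdot|$, and $\leqq$ and $<$ are understood componentwise. Put

$$K=\{u\in L_\infty(Z):0\le u\le1\}.$$

We identify $A$ with $\chi_A$, so that $\Gamma^n\subset K$. Both sets are complete in the $L_1$ metric, which is the one used unless $w^*$ is mentioned. Fix functions $e_1,e_2,\dots$ with $|e_k|\le1$ whose span is dense in $L_1$. Then $w^*$-convergence in $K$ can be tested on the $e_k$. Note that

$$\|v-\chi_A\|=\langle1-2\chi_A,\,v-\chi_A\rangle\qquad(v\in K). \tag{1}$$

Thus the distance from a fixed set is affine and $w^*$-continuous on $K$. In particular, the property called $w^*$-continuity in [12] is just continuity on $\Gamma^n$.

**Definition 2.1.** Let $M$ be $\Gamma^n$ or $K$. A map $\Phi:M\to\mathbb R^p$ is *differentiable* if for each $u\in M$ there is $\Phi'(u)\in (L_1)^p$ such that

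$$R(u,v)=\Phi(v)-\Phi(u)-\langle\Phi'(u),v-u\rangle$$

is $o(\|v-u\|)$ as $v\to u$ in $M$.

For $M=\Gamma^n$ this agrees with [12, Definition 2.3]. A differentiable map is continuous, by dominated convergence.

**Definition 2.2.** A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)=o(t)$ as $t\to0$. The map $\Phi$ is *uniformly differentiable* with modulus $\omega$ if $|R(u,v)|\le\omega(\|v-u\|)$ for all $u,v\in M$.

**Definition 2.3.** Let $A,B\in\Gamma^n$ and $\lambda\in[0,1]$. A *Morris sequence* for $(A,B,\lambda)$ is a sequence of sets $V_k\supset A\cap B$ such that $\chi_{V_k}\xrightarrow{w^*}(1-\lambda)\chi_A+\lambda\chi_B$. A function $F:\Gamma^n\to\mathbb R^p$ is *convex* if every triple $(A,B,\lambda)$ has a Morris sequence with

$$\limsup_k F(V_k)\leqq(1-\lambda)F(A)+\lambda F(B). \tag{2}$$

A real-valued $F$ is *quasiconvex* if every triple has a Morris sequence with

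$$\limsup_k F(V_k)\le\max\{F(A),F(B)\}. \tag{3}$$

These are the notions of [12], as one sees by writing $V_k=(V_k\setminus A)\cup(V_k\setminus B)\cup(A\cap B)$.

**Lemma 2.4** (Liapunov; see [13]). *For $g\in (L_1)^k$ and $v\in K$ there is a set $V$ with $\{v=1\}\subset V\subset\{v>0\}$ and $\langle g,\chi_V\rangle=\langle g,v\rangle$.*

**Lemma 2.5** (Ekeland [8]). *Let $\psi$ be continuous and bounded below on a nonempty complete metric space $(\mathcal C,\rho)$, and let $\varepsilon>0$. There is $x\in\mathcal C$ such that $\psi(y)\ge\psi(x)-\varepsilon\rho(x,y)$ for all $y\in\mathcal C$.*

**Lemma 2.6** (Efron–Stein; see [2]). *Let $\xi$ be a random point of $\{0,1\}^N$ with independent coordinates, and let $\phi:\{0,1\}^N\to\mathbb R$. Then $\operatorname{Var}\phi(\xi)\le\sum_i\mathbb E(\partial_i\phi(\xi))^2$. Here $\partial_i\phi$ is the change in $\phi$ when the $i$th coordinate passes from $0$ to $1$.*

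**Lemma 2.7** [12, Lemmas 3.3 and 3.17]. *Let $F:\Gamma^n\to\mathbb R$ be differentiable. If $F$ is convex, then for all $A,B$*

$$F(B)\ge F(A)+\langle F'(A),\chi_B-\chi_A\rangle. \tag{4}$$

*If $F$ is quasiconvex, then for all $A,B$*

$$F(B)<F(A)\quad\text{implies}\quad\langle F'(A),\chi_B-\chi_A\rangle\le0. \tag{5}$$

## 3. Main Results

We begin with the nonlinear Liapunov theorem. It needs no continuity of the derivative.

**Theorem 3.1.** *Let $\Phi:K\to\mathbb R^p$ be differentiable and let $u\in K$. There are sets $V_k$ with $\{u=1\}\subset V_k\subset\{u>0\}$ such that*

$$\chi_{V_k}\xrightarrow{w^*}u\qquad\text{and}\qquad\Phi(V_k)\to\Phi(u).$$

*Proof.* Put $J(v)=\int v(1-v)\,d\mu$, which vanishes exactly on $\Gamma^n$. Fix $\varepsilon>0$. Let $\mathcal C$ consist of those $v\in K$ which agree with $u$ wherever $u\in\{0,1\}$ and satisfy

$$|\Phi(v)-\Phi(u)|\le\varepsilon\,(J(u)-J(v)).$$

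This set is closed and contains $u$. Lemma 2.5 gives $v\in\mathcal C$ with

$$J(w)\ge J(v)-\tfrac14\|w-v\|\qquad(w\in\mathcal C). \tag{6}$$

Suppose that $J(v)>0$, and take $E\subset\{0<v<1\}$ of positive measure. By Lemma 2.4 there is $E'\subset E$ with $\langle g,\chi_{E'}\rangle=\langle g,v\chi_E\rangle$ for $g=(\Phi'(v),1-2v)$. Let $w=v\chi_{Z\setminus E}+\chi_{E'}$. Then $\langle\Phi'(v),w-v\rangle=0$ and

$$\|w-v\|=\int_Ev+\int_{E'}(1-2v)=2\int_Ev(1-v)=2(J(v)-J(w))>0.$$

If $\mu(E)$ is small, differentiability at $v$ gives

$$|\Phi(w)-\Phi(v)|\le\tfrac\varepsilon2\|w-v\|=\varepsilon(J(v)-J(w)).$$

Hence $w\in\mathcal C$, contrary to (6).

So $v$ is a set, and $|\Phi(v)-\Phi(u)|\le\varepsilon D$. To obtain $V_k$, apply this to the map $(\Phi,\langle e_1,\cdot\rangle,\dots,\langle e_k,\cdot\rangle)$ with $\varepsilon=1/k$. ∎

**Corollary 3.2.** *Two differentiable maps $K\to\mathbb R^p$ that agree on $\Gamma^n$ are equal.*

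*Proof.* Apply Theorem 3.1 to their difference. ∎

We turn to existence. In Lemmas 3.3, 3.5 and 3.6, the function $F:\Gamma^n\to\mathbb R$ is uniformly differentiable with modulus $\omega$. We write

$$\partial_EF(A)=F(A\cup E)-F(A\setminus E).$$

**Lemma 3.3.** *The function $F$ is bounded and uniformly continuous, and $L=\sup_A\|F'(A)\|$ is finite.*

*Proof.* Expansion about $\emptyset$ shows that $F$ is bounded. Hence $\langle F'(A),\chi_B-\chi_A\rangle$ is bounded uniformly in $A$ and $B$. Take for $B$ the set $\{F'(A)>0\}$ and then its complement. Subtracting gives $L<\infty$.

If $A,E,E'$ are disjoint and $\mu(E),\mu(E')\le t$, expansion about $A$ gives

$$|\partial_EF(A\cup E')-\partial_EF(A)|\le3\omega(2t).$$

Any set disjoint from $E$ can be cut into at most $1+D/t$ pieces of measure at most $t$. Therefore

$$|\partial_EF(A)|\le|F(E)-F(\emptyset)|+3(1+D/t)\,\omega(2t)$$

whenever $\mu(E)\le t$. The right side tends to zero with $t$, uniformly in $A$ and $E$. Comparing $F(A)$ and $F(B)$ with $F(A\cap B)$ now proves uniform continuity. ∎

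**Definition 3.4.** Let $\pi$ be a finite partition of $Z$ into cells $C$ of positive measure. Put

$$|\pi|=\max_C\mu(C),\qquad\eta(\pi)=\sum_C\omega(\mu(C)).$$

For $u\in K$, let $u_C$ be the mean of $u$ on $C$, and let $u_\pi=\sum_Cu_C\chi_C$. Take independent random variables $\theta_C$, uniform on $(0,1)$, and define

$$V_\pi(u)=\bigcup\{C:\theta_C<u_C\},\qquad M_\pi(u)=\mathbb E\,F(V_\pi(u)),$$

$$g_\pi(u)=\sum_C\frac{\mathbb E\,\partial_CF(V_\pi(u))}{\mu(C)}\,\chi_C.$$

Thus $M_\pi$ is Owen's multilinear extension of the restriction of $F$ to unions of cells. All random sets below take finitely many values. Since $\omega(t)=o(t)$, we have $\eta(\pi)\to0$ as $|\pi|\to0$. Using separability and atomlessness, we fix an increasing sequence of partitions $\pi_k$ with $|\pi_k|\to0$ and $u_{\pi_k}\to u$ for every $u\in K$.

**Lemma 3.5.** *If $\pi'$ refines $\pi$ and $u=u_\pi$, then $|M_{\pi'}(u)-M_\pi(u)|\le2\eta(\pi)$.*

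*Proof.* Take $V=V_\pi(u)$ and $W=V_{\pi'}(u)$ independent. Number the cells of $\pi$ as $C_1,\dots,C_N$, and put

$$U_j=\bigcup_{i<j}(W\cap C_i)\ \cup\ \bigcup_{i>j}(V\cap C_i).$$

Then

$$F(W)-F(V)=\sum_j\big[F(U_j\cup(W\cap C_j))-F(U_j\cup(V\cap C_j))\big].$$

The $j$th term differs by at most $2\omega(\mu(C_j))$ from

$$\langle F'(U_j),\chi_{W\cap C_j}-\chi_{V\cap C_j}\rangle.$$

The two characteristic functions are independent of $U_j$, and both have expectation $u\chi_{C_j}$. So this expression has expectation zero, and the lemma follows. ∎

**Lemma 3.6.** *There are numbers $\gamma(\pi)$, tending to zero with $|\pi|$, with the following property. For $u,v\in K$, form $V=V_\pi(u)$ and $W=V_\pi(v)$ from the same variables $\theta_C$. Then*

$$\big|\mathbb E\langle F'(V),\chi_W-\chi_V\rangle-\langle g_\pi(u),v-u\rangle\big|\le\eta(\pi), \tag{7}$$

$$|M_\pi(v)-M_\pi(u)-\langle g_\pi(u),v-u\rangle|\le\omega(\|v-u\|)+\gamma(\pi), \tag{8}$$

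$$\operatorname{Var}F(V)\le\gamma(\pi). \tag{9}$$

*Proof.* One of $V\cup C$ and $V\setminus C$ equals $V$. Hence

$$|\partial_CF(V)-\langle F'(V),\chi_C\rangle|\le\omega(\mu(C)). \tag{10}$$

Write $\chi_W-\chi_V=\sum_C\xi_C\chi_C$. The variable $\xi_C\in\{-1,0,1\}$ depends only on $\theta_C$ and has mean $v_C-u_C$. On the other hand, $\partial_CF(V)$ does not depend on $\theta_C$. Therefore

$$\mathbb E\sum_C\xi_C\,\partial_CF(V)=\langle g_\pi(u),v-u\rangle,$$

and (10) gives (7).

Since $\mu(V\Delta W)=\sum_C|\xi_C|\mu(C)$ and $\mathbb E|\xi_C|=|v_C-u_C|$, we have

$$\mathbb E\,\mu(V\Delta W)\le\|v-u\|,\qquad\operatorname{Var}\mu(V\Delta W)\le D|\pi|. \tag{11}$$

Chebyshev's inequality and the uniform continuity of $\omega$ on $[0,D]$ give

$$\mathbb E\,\omega(\mu(V\Delta W))\le\omega(\|v-u\|)+o(1)$$

as $|\pi|\to0$, uniformly in $u,v$. Expanding $F(W)$ about $V$ and using (7), we obtain (8).

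Finally, (10) gives $\sum_C|\partial_CF(V)|\le L+\eta(\pi)$. By Lemma 2.6,

$$\operatorname{Var}F(V)\le(L+\eta(\pi))\sup_{A\in\Gamma^n,\,C\in\pi}|\partial_CF(A)|.$$

This tends to zero by Lemma 3.3. ∎

**Theorem 3.7** (Extension Theorem). *Let $F:\Gamma^n\to\mathbb R^p$ be uniformly differentiable with modulus $\omega$. Then $F$ has exactly one differentiable extension $\tilde F:K\to\mathbb R^p$. Moreover:*

(i) *$\tilde F$ is uniformly continuous, and it is uniformly differentiable with the same modulus $\omega$.*

(ii) *$F(\Gamma^n)$ is dense in $\tilde F(K)$.*

(iii) *For every $u\in K$, $F(V_{\pi_k}(u))\to\tilde F(u)$ in probability. For every partition $\pi$,*

$$|M_\pi(u)-\tilde F(u_\pi)|\le2\eta(\pi). \tag{12}$$

*Proof.* Once an extension exists, uniqueness and (ii) follow from Corollary 3.2 and Theorem 3.1. For the rest we may assume $p=1$.

By Lemma 3.3, for each $\varepsilon>0$ there is $c_\varepsilon$ such that $|F(A)-F(B)|\le\varepsilon+c_\varepsilon\mu(A\Delta B)$ for all $A,B$. By (11),

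$$|M_\pi(u)-M_\pi(v)|\le\varepsilon+c_\varepsilon\|u-v\|. \tag{13}$$

Direct the partitions by refinement. If $u$ is a simple function, Lemma 3.5 shows that the net $M_\pi(u)$ is Cauchy. By (13) the same holds for every $u\in K$. Define

$$\tilde F(u)=\lim_\pi M_\pi(u).$$

This function is uniformly continuous by (13). It extends $F$, because $V_\pi(\chi_A)=A$ when $A$ is a union of cells.

Since $M_\pi(u)=M_\pi(u_\pi)$, passing to the limit in Lemma 3.5 gives (12). Consequently $M_{\pi_k}\to\tilde F$ pointwise on $K$. Together with (9), this proves (iii).

Fix $u\in K$ and put $g_k=g_{\pi_k}(u)$. For $w\in K$ and $0<h\le1$, apply (8) with $v=u+h(w-u)$. We obtain

$$\limsup_k\left|\langle g_k,w-u\rangle-\frac{\tilde F(v)-\tilde F(u)}h\right|\le\frac{\omega(hD)}h.$$

The right side is arbitrarily small, so $\langle g_k,w-u\rangle$ is a Cauchy sequence. The functions $w-u$ span $L_\infty$, and $L_1$ is weakly sequentially complete. Hence $g_k$ converges weakly to some $g\in L_1$. Letting $k\to\infty$ in (8) yields

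$$|\tilde F(v)-\tilde F(u)-\langle g,v-u\rangle|\le\omega(\|v-u\|)\qquad(v\in K).$$

This proves (i), and shows also that

$$g_{\pi_k}(u)\to\tilde F'(u)\quad\text{weakly in }L_1. \tag{14}$$

The proof is complete. ∎

*Remark 3.8.* A $w^*$-continuous extension need not exist. Let $n=1$ and $X=\mathbb R/\mathbb Z$, and let $F$ be the restriction to sets of

$$\Phi(u)=\iint u(x)\,u(y)\,u(x+y)\,dx\,dy.$$

Any two of $x,y,x+y$ are independent and uniformly distributed. Hence $\Phi$ has modulus $4t^2$, and $\tilde F=\Phi$.

The periodic sets $V_k=\{x:kx\in(\frac13,\frac23)\bmod1\}$ form a Morris sequence for $(\emptyset,X,\frac13)$, and $F(V_k)=0$. Theorem 3.1 supplies another Morris sequence for the same triple, along which $F$ tends to $\tilde F(\frac13)=\frac1{27}$. So $F$ has no $w^*$-continuous extension. Also, $\tilde F$ is neither the $w^*$-lower semicontinuous envelope of $F$ nor its limit along periodic sets.

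*Remark 3.9.* Let $Q(u)=\sum_k2^{-k}\langle e_k,u-\frac12\rangle^2$. This function is Lipschitz and $w^*$-continuous on $K$, has modulus $t^2$, and vanishes only at $u=\frac12$. Thus density in Theorem 3.7(ii) cannot be replaced by equality.

The restriction of $\sqrt Q$ to $\Gamma^n$ is Lipschitz and differentiable. By Theorem 3.1 and $w^*$-continuity, any differentiable extension of it would equal $\sqrt Q$ on $K$. But $\sqrt Q$ is not differentiable at $\frac12$. So uniformity cannot be omitted from Theorem 3.7.

For Hölder moduli, extendability can be tested without derivatives. The merging argument in the next proof is that of Young [19]. Derivatives defined by refining partitions are studied in [15].

**Theorem 3.10.** *Let $0<\alpha\le1$. A function $F:\Gamma^n\to\mathbb R^p$ has an extension to $K$ with a modulus of the form $bt^{1+\alpha}$ if and only if $F$ is continuous and, for some $c$ and all $A,B$,*

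$$|F(A\cup B)+F(A\cap B)-F(A)-F(B)|\le c\,\mu(A\Delta B)^{1+\alpha}. \tag{15}$$

*Proof.* Necessity follows by expanding about $A\cap B$.

For sufficiency, assume $p=1$, fix $A$, and put $\phi(E)=F(A\Delta E)-F(A)$. Let $E,E'$ be disjoint, and split each into its parts inside and outside $A$. The second difference $\phi(E\cup E')-\phi(E)-\phi(E')$ is then a sum of four second differences. In each, one part of $E$ and one part of $E'$ are added or removed, so up to sign it has the form appearing in (15). Thus

$$|\phi(E\cup E')-\phi(E)-\phi(E')|\le4c\,\mu(E\cup E')^{1+\alpha}.$$

In a partition of a set $E$ into $N\ge2$ pieces, the two smallest have total measure at most $2\mu(E)/N$. Merging the two smallest pieces repeatedly gives, for every finite partition $\{E_i\}$ of $E$,

$$\Big|\phi(E)-\sum_i\phi(E_i)\Big|\le b\,\mu(E)^{1+\alpha},\qquad b=4c\sum_{N\ge2}(2/N)^{1+\alpha}.$$

Apply this inside each $E_i$. It follows that refining the partition changes $\sum_i\phi(E_i)$ by at most $bD\max_i\mu(E_i)^\alpha$. The sums therefore converge under refinement to a finitely additive function $\nu(E)$, and

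$$|\phi(E)-\nu(E)|\le b\mu(E)^{1+\alpha}.$$

By continuity of $F$, we have $\nu(E)\to0$ as $\mu(E)\to0$. Hence $\nu$ is countably additive and has a density $g\in L_1$. Put $F'(A)=(1-2\chi_A)g$. Then $\langle F'(A),\chi_B-\chi_A\rangle=\nu(A\Delta B)$, so $F$ has modulus $bt^{1+\alpha}$. Now apply Theorem 3.7. ∎

To meet equality constraints exactly, we need approximating sets that depend continuously on a parameter.

**Lemma 3.11.** *Let $F:\Gamma^n\to\mathbb R^p$ be uniformly differentiable. Let $y\mapsto u^y$ be a continuous map from a compact metric space $Y$ to $K$, and let $\varepsilon>0$. There is a continuous map $y\mapsto V^y\in\Gamma^n$ with $|F(V^y)-\tilde F(u^y)|\le\varepsilon$ for all $y$.*

*Proof.* The contractions $u\mapsto u_{\pi_k}$ converge to the identity uniformly on compact sets, and $\tilde F$ is uniformly continuous. We may therefore assume that all $u^y$ are constant on the cells of one partition. Then $y\mapsto u^y$ is continuous in $L_\infty$.

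Let $\delta>0$. Choose a finite set $Y_0\subset Y$ such that each $y$ has some $z\in Y_0$ with $\|u^y-u^z\|_\infty\le\delta$. Let $u^z_\pm$ be $u^z\pm2\delta$, truncated to $[0,1]$. Take a refinement $\pi$ with $|\pi|$ small. By (9), (11) and (12), with positive probability

$$|F(V_\pi(u^z))-\tilde F(u^z)|\le\delta,\qquad\mu\big(V_\pi(u^z_+)\setminus V_\pi(u^z_-)\big)\le5\delta D$$

for all $z\in Y_0$. Fix such values $\theta_C$, and put $\theta=\sum_C\theta_C\chi_C$.

Since $\mu$ is atomless, there is a measurable $\zeta:Z\to[0,1]$ whose level sets are null. Define

$$V^y=\{\theta+\delta\zeta<u^y\}.$$

On the cell $C$ this is the set $\{\zeta<(u^y_C-\theta_C)/\delta\}$, so it depends continuously on $y$.

If $\|u^y-u^z\|_\infty\le\delta$, then both $V^y$ and $V_\pi(u^z)$ lie between $V_\pi(u^z_-)$ and $V_\pi(u^z_+)$. Their distance is thus at most $5\delta D$. For small $\delta$, the uniform continuity of $F$ and $\tilde F$ gives the assertion. ∎

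When $F,G,H$ are uniformly differentiable, we associate with (P) the problem

$$\text{minimize }\tilde F(u)\quad\text{subject to }u\in K,\ \tilde G(u)\leqq0,\ \tilde H(u)=0. \tag{EP}$$

**Definition 3.12.** A feasible point $u$ of (EP) is *regular* if

(a) $0$ is an interior point of $\{\langle\tilde H'(u),w-u\rangle:w\in K\}$, and

(b) some $w_0\in K$ satisfies $\langle\tilde H'(u),w_0-u\rangle=0$ and $\tilde G(u)+\langle\tilde G'(u),w_0-u\rangle<0$.

Conditions on absent constraints are dropped. This is the usual qualification of Mangasarian–Fromovitz type.

**Theorem 3.13.** *Let $F,G,H$ be uniformly differentiable, and let $u$ be a regular feasible point of* (EP). *There are sets $V_k$ such that*

$$G(V_k)\leqq0,\qquad H(V_k)=0,\qquad F(V_k)\to\tilde F(u),\qquad\chi_{V_k}\xrightarrow{w^*}u.$$

*Proof.* Let $\omega$ be a common modulus. The set in (a) contains a simplex with $0$ in its interior. Choosing preimages of its vertices gives an affine map $w_1$ from the simplex to $K$ with $\langle\tilde H'(u),w_1(y)-u\rangle=y$.

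Put $w(y)=(1-s)w_0+sw_1(y/s)$. If we choose first $s>0$ and then $a>0$ small, $w$ is defined on $Y=\{y\in\mathbb R^r:|y|\le a\}$ and satisfies there

$$\langle\tilde H'(u),w(y)-u\rangle=y,\qquad\tilde G_j(u)+\langle\tilde G_j'(u),w(y)-u\rangle\le-a.$$

Let $h\in(0,1)$ be so small that $\omega(hD)\le ah/2$, and put $u^y=u+h(w(y)-u)$. By Theorem 3.7(i),

$$|\tilde H(u^y)-hy|\le ah/2,\qquad\tilde G_j(u^y)\le(1-h)\tilde G_j(u)-ah/2\le-ah/2.$$

Apply Lemma 3.11 to $(F,G,H)$ with $\varepsilon=ah/2$. Then $G(V^y)\leqq0$ for all $y$, and

$$y\mapsto y-H(V^y)/h$$

maps $Y$ continuously into itself. By Brouwer's theorem it has a fixed point $y$, at which $H(V^y)=0$.

Since $|F(V^y)-\tilde F(u^y)|\le ah/2$ and $\|u^y-u\|\le hD$, the value $F(V^y)$ is arbitrarily close to $\tilde F(u)$ when $h$ is small. To obtain $w^*$-convergence as well, adjoin $\langle e_1,\cdot\rangle,\dots,\langle e_k,\cdot\rangle$ to $F$ at the $k$th step. ∎

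**Corollary 3.14.** *Let $F,G,H$ be uniformly differentiable, and suppose that the regular points are dense in the feasible set of* (EP). *Then the sets of attainable objective vectors of* (P) *and* (EP) *have the same closure. A feasible $\Omega\in\Gamma^n$ is a proper $\mathbb R^p_+$-solution of* (P) *if and only if it is one of* (EP), *and likewise for weak Pareto solutions.*

*Proof.* The first assertion follows from Theorem 3.13. If $\mathcal Y$ is the set of attainable vectors, properness in the sense of [12] means

$$\overline{\mathcal Y+\mathbb R^p_+-F(\Omega)}\cap\mathbb R^p_-=\{0\}.$$

Weak Pareto optimality means that no $y\in\mathcal Y$ satisfies $y<F(\Omega)$. Both conditions depend only on the closure of $\mathcal Y$. ∎

We next characterize convexity. The following lemma and theorem do not require uniformity.

**Lemma 3.15.** *Let $F:\Gamma^n\to\mathbb R^p$ be differentiable. Let $u=(1-\lambda)\chi_A+\lambda\chi_B$ with $\lambda\in[0,1]$, and let $c\in\mathbb R^p$ satisfy $F(A)\leqq c$. Suppose that, for all $V$ and $j$,*

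$$F_j(V)>c_j\quad\text{implies}\quad\langle F_j'(V),u-\chi_V\rangle\le0.$$

*Then some Morris sequence for $(A,B,\lambda)$ satisfies $\limsup_kF(V_k)\leqq c$.*

*Proof.* Fix $k$. Put $q(V)=\max_{i\le k}|\langle e_i,\chi_V-u\rangle|$, so that $q\le D$, and let $\varepsilon=1/k$. The family

$$\mathcal C=\{V\supset A\cap B:\ F_j(V)+\varepsilon q(V)\le c_j+\varepsilon(1+D)\text{ for all }j\}$$

is closed and contains $A$. By Lemma 2.5, some $V\in\mathcal C$ satisfies

$$q(W)\ge q(V)-\varepsilon\mu(V\Delta W)\qquad(W\in\mathcal C). \tag{16}$$

Suppose that $q(V)>0$. For $0<h<1$, apply Lemma 2.4 to $(1-h)\chi_V+hu$ and the functions $F'(V),\,1-2\chi_V,\,e_1,\dots,e_k$. In view of (1), we obtain $W_h\supset A\cap B$ with

$$\mu(V\Delta W_h)\le hD,\qquad q(W_h)=(1-h)q(V),$$

$$F_j(W_h)=F_j(V)+h\langle F_j'(V),u-\chi_V\rangle+o(h).$$

If $F_j(V)>c_j$, then $F_j+\varepsilon q$ is smaller at $W_h$ than at $V$ for small $h$. If $F_j(V)\le c_j$, the $j$th inequality defining $\mathcal C$ is strict at $V$ and persists by continuity. Hence $W_h\in\mathcal C$ for small $h$, and (16) gives $q(V)\le\varepsilon D$.

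In every case, then, $q(V)\le D/k$ and $F_j(V)\le c_j+(1+D)/k$. Take $V_k=V$. ∎

**Theorem 3.16.** *For real-valued differentiable functions on $\Gamma^n$ the following hold.*

(i) *$F$ is convex if and only if it satisfies* (4), *and also if and only if*

$$\langle F'(A)-F'(B),\chi_A-\chi_B\rangle\ge0\quad\text{for all }A,B. \tag{17}$$

(ii) *$F$ is quasiconvex if and only if it satisfies* (5).

(iii) *Let each of $F_1,\dots,F_p$ be convex or quasiconvex. Every triple $(A,B,\lambda)$ has a single Morris sequence along which the convex functions satisfy* (2) *and the quasiconvex functions satisfy* (3).

*Proof.* Suppose that each $F_j$ satisfies (4) or (5). We construct a common Morris sequence satisfying (2) or (3), respectively. We may assume $A\ne B$.

If $F_j$ satisfies (4), put

$$F_j^*(V)=F_j(V)-s_j\,\mu(V\Delta A),\qquad s_j=\frac{F_j(B)-F_j(A)}{\mu(A\Delta B)}.$$

By (1) the subtracted term is affine. So $F_j^*$ satisfies (4), hence (5), and $F_j^*(A)=F_j^*(B)=F_j(A)$. For the other indices put $F_j^*=F_j$.

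Let $c_j=\max\{F_j^*(A),F_j^*(B)\}$. If $F_j^*(V)>c_j$, then (5) at $V$ applies to both $A$ and $B$. Averaging the two inequalities verifies the hypothesis of Lemma 3.15. We obtain a Morris sequence with $\limsup_kF_j^*(V_k)\le c_j$ for all $j$. Since $\mu(V_k\Delta A)\to\lambda\mu(A\Delta B)$, this is (2) for indices of the first kind and (3) for the others. With Lemma 2.7, this proves (ii), (iii) and the first equivalence in (i).

Adding two instances of (4) gives (17). Conversely, assume (17), fix $A,B$, and put $F^*(V)=F(V)-\langle F'(B),\chi_V\rangle$. Lemma 3.15 applies to $F^*$ with $\lambda=1$ and $c=F^*(A)$. By (1), the resulting sequence converges to $B$ in $L_1$. Hence $F^*(B)\le F^*(A)$, which is (4) with $A$ and $B$ interchanged. ∎

In particular, sums of differentiable convex set functions on $\Gamma^n$ are convex, and convexity of a differentiable vector function can be checked componentwise. Also, a real function that is pseudoconvex on $\Gamma^n$ in the sense of [12] satisfies (5), and so is quasiconvex.

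**Corollary 3.17.** *A uniformly differentiable $F:\Gamma^n\to\mathbb R$ is convex, or quasiconvex, if and only if $\tilde F$ has the same property on $K$ in the ordinary sense.*

*Proof.* Sufficiency follows from Theorem 3.1.

If $F$ is convex, take expectations in (4) for the random sets of Lemma 3.6 with $\pi=\pi_k$. By (7) and (14),

$$\tilde F(v)\ge\tilde F(u)+\langle\tilde F'(u),v-u\rangle,$$

so $\tilde F$ is convex.

Let $F$ be quasiconvex and $\tilde F(v)<\tilde F(u)$. By Theorem 3.7(iii), $F(W)<F(V)$ with probability tending to one. The variable $\langle F'(V),\chi_W-\chi_V\rangle$ is bounded by $L$. Hence (5), (7) and (14) give $\langle\tilde F'(u),v-u\rangle\le0$. On any segment, therefore, the derivative of $\tilde F$ along the segment vanishes wherever $\tilde F$ exceeds both endpoint values. So $\tilde F$ is constant on each component of the open set of such points. By continuity, that set is empty. ∎

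*Remark 3.18.* (a) Differentiability is needed in Theorem 3.16(iii). On $X=[0,1]^2$, let $F_1(A)$ be the distance from $A$ to the sets $T\times[0,1]$, and let $F_2(A)$ be its distance to the sets $[0,1]\times T$. Then $F_1(A)=\int\min\{a(x),1-a(x)\}\,dx$, where $a(x)$ is the measure of the vertical section of $A$.

Mixing two sets along vertical strips shows that $F_1$ is convex, and $F_2$ is convex by symmetry. Both vanish at $\emptyset$ and at $X$. A vertical set and a horizontal set with measures near $\frac12$ have distance near $\frac12$. So $F_1+F_2$ cannot tend to zero along a Morris sequence for $(\emptyset,X,\frac12)$.

(b) Theorem 3.16(i) would be false if (2) were required along every Morris sequence. Take any such sequence with $A\ne B$ and $0<\lambda<1$. Let $u$ be its limit, and put $4a=\int\min\{u,1-u\}\,d\mu$. By (1), we can pass to a subsequence whose members are at distance greater than $3a$ from each other and from $A$ and $B$. The function

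$$\Phi(v)=\sum_k\big(a-\|v-\chi_{V_k}\|\big)_+^2$$

has at most one nonzero term near each point. By (1) it is convex and has modulus $t^2$. Yet $\Phi(A)=\Phi(B)=0$, while $\Phi(V_k)=a^2$.

Our last result concerns games. Let $n=p=1$ and $F(\emptyset)=0$. A partition $\pi$ determines a finite game whose players are its cells. For a union $S$ of cells, let $\varphi_\pi(S)$ be the sum of their Shapley values. Owen's formula [18] reads

$$\varphi_\pi(S)=\int_0^1\langle g_\pi(t\chi_X),\chi_S\rangle\,dt.$$

**Theorem 3.19.** *Let $F:\Gamma\to\mathbb R$ be uniformly differentiable, with $F(\emptyset)=0$. Then*

$$\varphi(S)=\int_0^1\langle\tilde F'(t\chi_X),\chi_S\rangle\,dt$$

*is a finite signed measure. Moreover, $\max_S|\varphi_\pi(S)-\varphi(S)|\to0$ as $|\pi|\to0$, where $S$ ranges over the unions of cells of $\pi$.*

*Proof.* Let $0<h\le1$. By Theorem 3.7(i), $\langle\tilde F'(u),\chi_S\rangle$ differs by at most $2\omega(hD)/h$ from

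$$h^{-1}\big[\tilde F((1-h)u+h\chi_S)-\tilde F((1-h)u)\big]. \tag{18}$$

This estimate is uniform in $u$ and $S$, and $\tilde F$ is uniformly continuous. Hence $\tilde F':K\to L_1$ is continuous, and $\varphi$ has the density $\int_0^1\tilde F'(t\chi_X)\,dt$.

By (8), $\langle g_\pi(u),\chi_S\rangle$ differs by at most $2(\omega(hD)+\gamma(\pi))/h$ from the quotient (18) formed with $M_\pi$. If $u=t\chi_X$ and $S$ is a union of cells, (12) shows that the two quotients differ by at most $4\eta(\pi)/h$. Therefore

$$|\varphi_\pi(S)-\varphi(S)|\le\frac{4\omega(hD)+2\gamma(\pi)+4\eta(\pi)}h.$$

Let first $|\pi|\to0$ and then $h\to0$. ∎

Since $\mu$ is atomless, the mesh of every increasing sequence of finite partitions generating $\Gamma$ tends to zero. Thus $\varphi$ is the asymptotic value of $F$. Remark 3.8 shows that the theorem covers games that are not uniform limits of polynomials in measures $\langle g,\chi_A\rangle$.
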